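\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathcal L}
\newcommand{\pb}{\bar p}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Sharp Threshold for Interpreting Edge Differential Privacy\\ in Sparse Block Models}
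\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much dependence can a network have before $\eps$--edge differential privacy (DP) stops protecting individual edges at level $\eps$? Hehir, Niu, and Slavkovi\'c showed that the edge-level Pufferfish loss is $\eps$ for independent edges and at most $\eps+\alpha$ in general, where $\alpha$ measures dependence. We study when $\alpha$ can be removed in sparse stochastic block models with finitely many hidden communities, fixed and known positive connection rates, and constant average degree $d$. The boundary is the information-theoretic threshold $d_*$ for detecting the communities. If $d<d_*$ and $\eps$ is below a positive constant depending on the model, every $\eps$--edge DP mechanism on $n$ nodes has loss at most $(1+O(n^{-1/2}))\eps$, although $\alpha$ stays bounded away from zero. If $de^\eps>d_*$, the worst-case loss exceeds $\eps$ by a constant for infinitely many $n$. As $n$ and then $d$ tend to infinity, the bound $\eps+\alpha$ becomes exact. For two equally likely assortative communities with homophily $\lambda$, we locate the critical privacy budget at $\log(1+1/(\lambda d))$, up to an error that is $O(\lambda)$ as $\lambda\to0$, uniformly in $d$.
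\end{abstract}

\section{Introduction}

Edge differential privacy is often said to prevent an adversary from inferring any single edge of a network. \citet{hehir2025} examined this claim and showed that it depends on the distribution of the network. When edges are independent, $\eps$--edge DP protects each edge at level $\eps$ in the sense of Pufferfish privacy (their Theorem~9). When conditioning on one edge changes the law of the remaining edges by a factor of at most $e^\alpha$, each edge is protected at level $\eps+\alpha$ (their Lemma~10).

The term $\alpha$ does not shrink with $\eps$, so it dominates the guarantee when the privacy budget is small. This raises two questions. Are there natural dependent networks for which $\alpha$ can be dropped altogether? And are there natural networks for which it cannot be reduced?

We answer both for the sparse stochastic block model, a standard model of homophily. An adversary who knows the community labels faces independent edges. We consider an adversary who knows the parameters of the model but not the labels. Let $d$ be the average degree, and let $d_*$ be the degree at which the communities become statistically detectable (Definition~\ref{def:threshold}). For every fixed, nontrivial block model with positive connection rates, we prove the following as the number of nodes $n$ grows.
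\begin{itemize}
\item If $d<d_*$, there is a constant $\eps_0>0$ such that $\alpha$ can be replaced by $O(\eps/\sqrt n)$ for all $\eps\le\eps_0$ (Theorem~\ref{thm:lossless}).
\item If $de^\eps>d_*$, then $\alpha$ cannot be replaced by any quantity tending to zero (Theorem~\ref{thm:lossy}). The range of degrees in the first result is therefore exact.
\item For any fixed $\eps$, a single noisy edge count attains $\eps+\alpha$, up to an error that vanishes as $n$ and then $d$ tend to infinity (Theorem~\ref{thm:tight}).
\end{itemize}
For two symmetric assortative communities we also give explicit upper and lower bounds on the critical budget (Theorem~\ref{thm:two}).

The first result does not follow from the resemblance between an undetectable block model and an Erd\H os--R\'enyi graph. Pufferfish constrains every output of a mechanism, including exponentially unlikely ones, and such an output can make the communities detectable. The conclusion does fail for large $\eps$, however small $d$ is. What we show is that undetectability survives conditioning on \emph{any} output of \emph{any} mechanism whose budget is a small enough constant.

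\textbf{Related Work.} Pufferfish privacy is due to \citet{kifer2014}. Besides \citet{hehir2025}, the closest work is that of \citet{ghosh2016}, who view a DP output as an external field acting on a spin system and observe that phase transitions affect inferential privacy. We use that viewpoint throughout. They identify the worst mechanism for positively affiliated priors, and they bound the loss by $2\eps/\delta$ when a certain influence matrix has row sums at most $1-\delta$. We assume neither condition. \citet{song2017} control the loss by couplings and by Markov quilts, and \citet{bai2026} extend the latter to arbitrary DP mechanisms. These methods pay $\eps$ for each record that is moved or set aside, plus the worst-case influence on the records that remain. Bounds of this form cannot go below $\eps+\min\{\eps,\alpha\}$, whereas ours is $(1+o(1))\eps$. Work on private community detection \citep[e.g.,][]{klopp2026} asks a different question, namely how accurately a private algorithm can estimate the labels.

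The threshold for two symmetric communities was established by \citet{mossel2015,mossel2018} and \citet{massoulie2014}. For more general models, \citet{coja2018} and \citet{mossel2024} relate recovery, mutual information, and the overlap between posterior samples for typical graphs. We need overlap bounds that hold uniformly over exponential reweightings of the graph. Our plan, a large-deviation estimate followed by a cavity recursion, follows the treatment of the spiked Wigner model (without reweighting) by \citet{elalaoui2020}. Checking an estimate against held-out data is a familiar device in this area \citep[e.g.,][]{hopkins2017}. For two communities we also use the pinning argument of \citet{montanari2008} and \citet{raghavendra2012}.

\textbf{Outline.} Section~\ref{sec:review} defines the excess privacy loss. Section~\ref{sec:model} introduces the block model, with an example of edge disclosure below the detection threshold. Section~\ref{sec:results} states the main results, and Section~\ref{sec:discussion} lists open questions. All proofs are in the appendix.

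\textbf{Notation.} Graphs $G=(V,E)$ are simple and undirected, with $V=[n]$ unless stated otherwise. For a dyad $\{i,j\}$, $x_{ij}$ is the indicator of $\{i,j\}\in E$, and $Y_{ij}$ is the vector of all other edge indicators. $\Lip(\eps)$ is the set of real functions that change by at most $\eps$ when one edge indicator is flipped. For a distribution $\mu$, we write $\mu(F)$ for the mean of $F$. $\KL$ denotes relative entropy, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

\section{Review of Edge Privacy and Pufferfish}
\label{sec:review}

\begin{definition}[Edge DP, \citealp{dwork2006,hay2009}]
A randomized algorithm $\M$ satisfies \textbf{$\eps$--edge DP} if $\Pr(\M(g)\in R)\le e^\eps\,\Pr(\M(g')\in R)$ for every set of outputs $R$ and all graphs $g,g'$ on $[n]$ that differ in one edge.
\end{definition}

Now let $G$ be random, with each edge having probability strictly between $0$ and $1$. We use the Pufferfish secrets of \citet[Theorem~9]{hehir2025}.

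\begin{definition}[Excess Loss]
A mechanism $\M$ is \textbf{$\eps'$--Pufferfish for edges} if for every dyad, every set of outputs $R$, and $x\in\{0,1\}$,
\[
\Pr(\M(G)\in R\mid x_{ij}=x)\le e^{\eps'}\,\Pr(\M(G)\in R\mid x_{ij}=1-x).
\]
The \textbf{excess loss} $A(\eps)$ is the least number such that every $\eps$--edge DP mechanism is $(\eps+A(\eps))$--Pufferfish for edges.
\end{definition}

In terms of hypothesis testing, $e^{\eps+A(\eps)}$ is the largest ratio of power to level among all tests of one edge based on an $\eps$--edge DP release. The following reformulation is implicit in \citet[Section~2]{ghosh2016}.

\begin{lemma}
\label{lem:tilt}
Let $\mu^x_{ij}$ be the law of $Y_{ij}$ given $x_{ij}=x$. Then
\[
A(\eps)=\max_{\{i,j\}}\ \sup_{h\in\Lip(\eps)}\left|\log\frac{\mu^1_{ij}(e^h)}{\mu^0_{ij}(e^h)}\right| .
\]
\end{lemma}

In particular, $A$ is nonnegative and nondecreasing. The two results of \citet{hehir2025} quoted above say that $A\equiv0$ for independent edges, and that in general
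\begin{equation}
\label{eq:alpha}
A(\eps)\le\alpha:=\max_{\{i,j\}}\max_y\left|\log\frac{\mu^1_{ij}(y)}{\mu^0_{ij}(y)}\right| .
\end{equation}

\section{The Case of Hidden Communities}
\label{sec:model}

\begin{definition}[Sparse Block Model, cf.\ \citealp{holland1983}]
\label{def:sbm}
Fix $k\ge2$, a probability vector $\pi$ on $[k]$ with positive entries, and a nonconstant symmetric $k\times k$ matrix $W$ with positive entries, scaled so that $\sum_{a,b}\pi_a\pi_bW_{ab}=1$. In the \textbf{block model with average degree $d>0$}, labels $\sigma_1,\dots,\sigma_n$ are drawn independently from $\pi$. Given the labels, each dyad $\{u,v\}$ is an edge independently with probability $\frac dnW_{\sigma_u\sigma_v}$.
\end{definition}

Throughout, $(\pi,W,d)$ is fixed and $n$ is large. Mechanisms receive the graph only. We write $A_n(\eps)$ and $\alpha_n$ for the quantities of Section~\ref{sec:review} under this model, and $w_-<1<w_+$ for the smallest and largest entries of $W$.

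\subsection{The Detection Threshold}

\begin{definition}[Detection Threshold]
\label{def:threshold}
Let $D_n(d)$ be the relative entropy of the law of $G$ with respect to the Erd\H os--R\'enyi law with edge probability $d/n$. The \textbf{detection threshold} is
\[
d_*=\sup\{d\ge0: D_n(d)/n\to0\}.
\]
\end{definition}

Deleting edges independently lowers $d$ in both models, so $D_n$ is nondecreasing by the data-processing inequality. Hence $D_n(d)=o(n)$ for $d<d_*$, and $\limsup_n D_n(d)/n>0$ for $d>d_*$. The threshold is always finite, and it is zero when the communities have different expected degrees (Lemma~\ref{lem:below}).

\begin{remark}
Suppose that $\pi$ is uniform and that $W$ takes one value on the diagonal and another off it. Put $I_0=\sum_{a,b}\pi_a\pi_bW_{ab}\log W_{ab}$. \citet[Theorem~1.1]{mossel2024} show that the mutual information satisfies $I(G;\sigma)/n\to dI_0/2$ below the threshold for weak recovery of the labels, and $\liminf_n I(G;\sigma)/n<dI_0/2$ above it. Since $I(G;\sigma)+D_n(d)=ndI_0/2+O(1)$, our $d_*$ is the weak recovery threshold in these models. The proofs below do not use this identification.
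\end{remark}

The \emph{two-community model} with homophily $\lambda\in(0,1)$ has uniform labels in $\{\pm1\}$ and $W_{ab}=1+\lambda ab$. Its threshold is the Kesten--Stigum value $d_*=\lambda^{-2}$, and below that value it is contiguous to the Erd\H os--R\'enyi graph \citep{mossel2015,mossel2018,massoulie2014}.

\subsection{Disclosing Edges without Detecting Communities}

It is tempting to conclude from contiguity that the independent-edge guarantee carries over. The next example, an instance of Theorem~\ref{thm:two}(b), shows that it need not.

\begin{example}
\label{ex:count}
Take the two-community model with $d=5$ and $\lambda=0.2$, so that $d_*=25$. Release $|E|+\mathrm{Laplace}(1/\eps)$ with $\eps=1$. A very large output is best explained by most nodes sharing one label, because a homogeneous population has more edges. In that case every edge is more likely, quite apart from its own contribution to the count. For large $n$, the Pufferfish loss of this mechanism exceeds $\eps+0.15$.
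\end{example}

\section{A Threshold for Interpretable Privacy}
\label{sec:results}

\subsection{Edge Privacy Below and Above the Threshold}

Our main result says that below the detection threshold, no mechanism can behave as in Example~\ref{ex:count} once its budget is small enough. The permitted budget does not depend on $n$.

\begin{theorem}
\label{thm:lossless}
In the model of Definition~\ref{def:sbm}, suppose $d<d_*$. There are constants $\eps_0,C,n_0>0$, depending only on $(\pi,W,d)$, such that
\[
A_n(\eps)\le \frac{C\eps}{\sqrt n}\qquad\text{for all } \eps\le\eps_0 \text{ and } n\ge n_0 .
\]
That is, for such $\eps$ and $n$, every $\eps$--edge DP mechanism is $(1+C/\sqrt n)\eps$--Pufferfish for edges.
\end{theorem}

Observing an output reweights the law of $G$ by $e^f$ for some $f\in\Lip(\eps)$, and it leaves the law of the labels given $G$ unchanged. The proof shows that the labels remain nearly uncorrelated given $G$ under every such reweighting. First, graphs that carry substantial information about the labels are exponentially rare, and a reweighting with small $\eps$ cannot reach them. Second, a small amount of information contracts when a vertex is added, whatever $f$ is. The next theorem shows that the hypothesis $d<d_*$ cannot be relaxed.

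\begin{theorem}
\label{thm:lossy}
In the model of Definition~\ref{def:sbm}, the following hold.
\begin{enumerate}
\item[(a)] There is $c=c(\pi,W,d)>0$ such that $A_n(\eps)\ge c\,(1-e^{-\eps})\,D_n(d)/n$ for all large $n$ and all $\eps>0$.
\item[(b)] If $\eps>0$ and $de^\eps>d_*$, then $\limsup_n A_n(\eps)>0$.
\end{enumerate}
\end{theorem}

Part (a) does not rely on rare outputs. The mechanism behind it releases one bit, and each of its two values has probability at least $e^{-2\eps}/2$. Define the \emph{critical budget} by
\[
\eps_c(d)=\sup\{\eps\ge0: A_n(\eps)\to0\}.
\]
The two theorems immediately give the following, which includes the case $d=d_*$.

\begin{corollary}
In the model of Definition~\ref{def:sbm}, $\eps_c(d)>0$ if and only if $d<d_*$. In that case, $\eps_c(d)\le\log(d_*/d)$.
\end{corollary}

We now compare with Eq.~\ref{eq:alpha}. Put $c_\pi=4\log(1/\min_a\pi_a)$.

\begin{theorem}
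\label{thm:tight}
In the model of Definition~\ref{def:sbm}, for every $d>0$ and $\eps>0$,
\[
\liminf_n e^{A_n(\eps)}\ \ge\ \max\left\{w_+-\frac{c_\pi}{d(e^\eps-1)},\ \left(w_-+\frac{c_\pi}{d(1-e^{-\eps})}\right)^{-1}\right\}.
\]
This bound is achieved by the Laplace mechanism for the number of edges across a fixed bisection. Moreover,
\[
\log w_+\le\liminf_n\alpha_n\le\limsup_n\alpha_n\le\max_{a,b}|\log W_{ab}| .
\]
Consequently, $\lim_{d\to\infty}\limsup_n\,(\alpha_n-A_n(\eps))=0$ for every $\eps>0$.
\end{theorem}

Thus both extremes occur within any family with $d_*>0$. At low degree and small budget, asymptotically none of $\alpha$ is needed. At high degree, essentially all of it is.

\subsection{Application to Two Communities}

The constant $\eps_0$ in Theorem~\ref{thm:lossless} is not explicit. For two communities, a second argument gives an explicit range of budgets, though without the rate $n^{-1/2}$.

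\begin{theorem}
\label{thm:two}
In the two-community model with $\lambda\in(0,1)$ and $d>0$, let
\[
\eps_+=\log\left(1+\frac1{\lambda d}\right),\qquad \eps_-=\eps_+-\log\frac{(1+\lambda)\atanh\lambda}{\lambda}.
\]
\begin{enumerate}
\item[(a)] If $0<\eps<\eps_-$, then $A_n(\eps)\to0$.
\item[(b)] If $\eps>\eps_+$, then $\liminf_nA_n(\eps)\ge\log(1+\lambda z_\star^2)$, where $z_\star$ is the positive solution of $z=\tanh(\lambda d(e^\eps-1)z)$. This bound is achieved by releasing $|E|+\mathrm{Laplace}(1/\eps)$.
\end{enumerate}
Hence $\eps_-\le\eps_c(d)\le\eps_+$.
\end{theorem}

The gap $\eps_+-\eps_-$ does not depend on $d$, and it equals $\lambda+O(\lambda^2)$ as $\lambda\to0$. In Example~\ref{ex:count}, the critical budget lies between $0.49$ and $0.70$. At $\eps=0.1$, the worst-case loss in that model tends to $0.1$, while the bound $\eps+\alpha_n$ exceeds $0.28$ for large $n$.

\section{Discussion and Open Questions}
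\label{sec:discussion}

The edge-level reading of edge DP can hold, with asymptotically no loss, in networks whose edges are dependent. In sparse block models, however, it does so only when the communities are too weak to detect. For a network with detectable communities, which is usually the case of interest, the caution urged by \citet{hehir2025} applies at every privacy budget.

\textbf{The Critical Budget.} We do not determine $\eps_c(d)$ exactly for any $d<d_*$. Theorem~\ref{thm:two} shows that for weak homophily, the noisy edge count is nearly the first mechanism to incur excess loss as $\eps$ grows. We do not know which mechanism is first, or whether the rate $n^{-1/2}$ in Theorem~\ref{thm:lossless} is optimal.

\textbf{Efficient Mechanisms.} The mechanisms in Theorem~\ref{thm:lossy} evaluate posterior means or likelihood ratios. In some block models, $d_*$ is strictly below the Kesten--Stigum value, where the known efficient recovery algorithms begin to work \citep{abbe2018}. Do polynomial-time mechanisms with small budgets have vanishing excess loss between the two thresholds?

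\textbf{Node Privacy.} No such threshold arises for node DP, in the version where neighboring graphs differ in the edges at one node, provided the communities have equal expected degrees. In that case $x_{ij}$ is independent of the graph with node $i$ removed. The two conditional laws of $G$ can therefore be coupled to be node neighbors, and $\eps$--node DP implies $\eps$--Pufferfish for edges at every $d$. It would be useful to know which definitions between edge and node DP share this property.

\appendix

\section{Proofs}

Put $p=d/n$, $\pb=p/(1-p)$, and $B_{ab}=W_{ab}-1$. Let $\Pr_m$ be the law of the labels and graph on $m$ vertices with edge probabilities $pW_{\sigma_u\sigma_v}$, where $p$ remains $d/n$, and let $\Pr=\Pr_n$. A superscript $0$ indicates that all edge indicators are independent Bernoulli$(p)$ variables. For a function $f$ of the graph, $\Pr^f$ is the reweighted law, with expectation $\Ex^f[X]=\Ex[e^fX]/\Ex[e^f]$. Relative entropies refer to laws of graphs.

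The positive constants $c$ and $C$ may change from line to line. They depend only on $(\pi,W,d)$ unless stated otherwise, and $n$ is always sufficiently large.

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Fix a dyad, and write a graph as $(y,x)$, where $x$ is the indicator of that dyad. Let $\M$ be $\eps$--edge DP, and let $R$ have positive probability on some graph, and hence on every graph. Then $h(y)=\log\Pr(\M(y,0)\in R)$ lies in $\Lip(\eps)$, and $\Pr(\M(y,1)\in R)$ is within a factor $e^\eps$ of $e^{h(y)}$. Averaging over $y$ gives the upper bound on $A(\eps)$.

Conversely, given $h\in\Lip(\eps)$, let $\M$ output $1$ with probability $\kappa e^{h(y)\pm\eps x}$ and $0$ otherwise, where $\kappa$ makes the largest of these probabilities equal to $1/2$. Since $(1-s)/(1-t)\le t/s$ for $0<s\le t\le1/2$, this mechanism is $\eps$--edge DP. The log-likelihood ratio of the output $1$ is $\pm\eps+\log(\mu^1_{ij}(e^h)/\mu^0_{ij}(e^h))$. Choose the sign to agree with the second term.
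\end{proof}

In the block model, put $\zeta_{uv}=\Ex[B_{\sigma_u\sigma_v}\mid Y_{uv}]$, so that $\Pr(x_{uv}=1\mid Y_{uv})=p(1+\zeta_{uv})$ and $\Pr(x_{uv}=1)=p$. By Bayes' rule, $\mu^1_{uv}$ and $\mu^0_{uv}$ have densities $1+\zeta_{uv}$ and $1-\pb\zeta_{uv}$ with respect to the law of $Y_{uv}$. All dyads are equivalent by symmetry. For a function $h$ of $Y_{12}$, define
\[
t(h)=\Ex^h[\zeta_{12}]=\Ex^h[B_{\sigma_1\sigma_2}],\qquad T_n(\eps)=\sup_{h\in\Lip(\eps)}|t(h)| .
\]
Then
\begin{equation}
\label{eq:exact}
A_n(\eps)=\sup_{h\in\Lip(\eps)}\left|\log\frac{1+t(h)}{1-\pb\,t(h)}\right|,\qquad
\alpha_n=\max_y\left|\log\frac{1+\zeta_{12}(y)}{1-\pb\,\zeta_{12}(y)}\right| .
\end{equation}
Both $\log(1+t)$ and $-\log(1-\pb t)$ have the sign of $t$, and $1+t(h)\in[w_-,w_+]$. Therefore
\begin{equation}
\label{eq:AT}
A_n(\eps)\ge\sup_{h\in\Lip(\eps)}|\log(1+t(h))|,\qquad cT_n(\eps)\le A_n(\eps)\le CT_n(\eps).
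\end{equation}

\begin{lemma}
\label{lem:conc}
For $K,t>0$ there is $c=c(K,t,W,d)>0$ such that $\Pr_m(|F-\Ex_m F|>tn)\le e^{-cn}$ for all $m\le2n$ and $F\in\Lip(K)$. The same holds under $\Pr^0_m$.
\end{lemma}

\begin{proof}
Given $\sigma$, reveal the dyads one at a time. The martingale increments of $F$ have the form $(x_{uv}-pW_{\sigma_u\sigma_v})\Delta_{uv}$, with $\Delta_{uv}$ predictable and $|\Delta_{uv}|\le K$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get $\Ex[e^{\theta(F-\Ex[F\mid\sigma])}\mid\sigma]\le e^{C\theta^2K^2n}$ for $|\theta|\le1/K$. Chernoff's bound then controls $F-\Ex[F\mid\sigma]$. Changing one label changes $\Ex[F\mid\sigma]$ by at most $Kmpw_+\le CK$, so the bounded-differences inequality controls $\Ex[F\mid\sigma]-\Ex F$.
\end{proof}

The lemma applies to the log-likelihood ratio $\log(\Pr_m(G)/\Pr_m^0(G))$. Indeed, adding an edge multiplies the likelihood ratio for each fixed $\sigma$ by $W_{ab}(1-p)/(1-pW_{ab})$ for some $a,b$, so this function lies in $\Lip(C)$. We also use the standard inequality
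\begin{equation}
\label{eq:event}
\KL(\mu\,\|\,\mu')\ge\mu(\mathcal E)\log\frac1{\mu'(\mathcal E)}-\log2\qquad\text{for every event }\mathcal E .
\end{equation}

\subsection{The Posterior Below the Threshold}

Call the model \emph{regular} if $\sum_a\pi_aB_{ab}=0$ for all $b$, that is, if all communities have the same expected degree. Define the vectors $\psi(b)=(\sqrt{\pi_a}B_{ab})_{a\in[k]}$ and the symmetric matrix $\Lambda=(\sqrt{\pi_a\pi_b}B_{ab})_{a,b}$. Let $\lambda>0$ be the operator norm of $\Lambda$, which agrees with the earlier $\lambda$ in the two-community model. In a regular model,
\begin{equation}
\label{eq:psi}
\sum_a\pi_a\psi(a)=0,\qquad\sum_a\pi_a\psi(a)B_{ab}=\Lambda\psi(b).
\end{equation}

For a graph $H$ on $m\le n$ vertices, $\av{\cdot}$ denotes the average over two independent samples $\sigma,\tau$ from the posterior $\Pr_m(\,\cdot\mid H)$. Write $\psi_u=\psi(\sigma_u)$, and define the overlaps
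\[
\rho_a=\frac1n\sum_{u\le m}B_{a\sigma_u}B_{a\tau_u},\qquad
\rho=\sum_a\pi_a\rho_a=\frac1n\sum_{u\le m}\psi(\sigma_u)\cdot\psi(\tau_u),\qquad
\rho_*=\max_a|\rho_a| .
\]
We measure the information that $H$ carries about the labels by
\[
\Phi(H)=\frac1{n^2}\sum_{u,v\le m}\|\Gamma_{uv}\|^2=\av{\rho^2},\qquad\text{where }\Gamma_{uv}=\av{\psi_u\psi_v^\top}.
\]
We have $|\rho|\le\rho_*\le C$ and $\av{\rho_a^2}=(n\pi_a)^{-2}\sum_{u,v}(\Gamma_{uv})_{aa}^2$. Hence
\begin{equation}
\label{eq:rho}
\Phi\le\av{\rho_*^2}\le C\Phi .
\end{equation}
When a new vertex $i$ is attached to $H$, we write $x\in\{0,1\}^m$ for its edge indicators, $|x|$ for its degree, and $\xi_u=(x_u-p)/(1-p)\in\{1,-\pb\}$. Under $\Pr^0$, the $\xi_u$ are independent with mean $0$ and variance $\pb$.

Parts (a) and (c) of the next lemma are versions of known facts \citep[see][]{abbe2018}. We prove them for the threshold as defined here.

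\begin{lemma}
\label{lem:below}
Suppose $0<d<d_*$. Then:
\begin{enumerate}
\item[(a)] the model is regular;
\item[(b)] for each $\delta>0$ there is $c_\delta>0$ such that $\Ex_m\av{1\{\rho_*>\delta\}}\le e^{-c_\delta n}$ for all large $n$ and all $m\le n$;
\item[(c)] $d\lambda^2<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w_a=\sum_b\pi_bW_{ab}$, so that $\sum_a\pi_aw_a=1$. The number of isolated vertices lies in $\Lip(2)$. Its mean is $n\sum_a\pi_ae^{-dw_a}+O(1)$ under $\Pr$ and $ne^{-d}+O(1)$ under $\Pr^0$. Unless every $w_a$ equals $1$, strict convexity makes these means differ by at least $cn$. Lemma~\ref{lem:conc} and Eq.~\ref{eq:event} then give $D_n(d)\ge cn$, a contradiction.

(b) Choose $\eta\in(0,1)$ with $d'=(1+\eta)d<d_*$, and put $n'=n+\lfloor\eta n\rfloor$. Let $\LL=\log(\Pr_{n'}(G)/\Pr^0_{n'}(G))$. Since $p\le d'/n'$, we have $\Ex_{n'}\LL\le D_{n'}(d')=o(n)$.

Let $H$ be the subgraph of $G$ on $[m]$. Under both $\Pr_{n'}$ and $\Pr^0_{n'}$, draw $\tau$ from $\Pr_m(\,\cdot\mid H)$ using fresh randomness. The likelihood ratio of $(G,\tau)$ is still $e^{\LL}$. Under $\Pr_{n'}$, the true labels on $[m]$ and $\tau$ are two independent posterior samples given $H$, so it suffices to bound $\Pr_{n'}(\rho_*>\delta)$ for this pair.

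Let $V_b=\{u\le m:\tau_u=b\}$, and let $J_b$ be the fraction of the vertices $n+1,\dots,n'$ with no neighbor in $V_b$. Under $\Pr^0_{n'}$, given $(H,\tau)$, $J_b$ is an average of $\lfloor\eta n\rfloor$ independent indicators with mean $(1-p)^{|V_b|}$. Under $\Pr_{n'}$, given $(H,\tau,\sigma_1,\dots,\sigma_m)$, the indicators are again independent, with mean
\[
\sum_a\pi_a\prod_{u\in V_b}(1-pW_{a\sigma_u})=(1-p)^{|V_b|}\sum_a\pi_ae^{-dr_{ab}}+O(1/n),\qquad r_{ab}=\frac1n\sum_{u\in V_b}B_{a\sigma_u}.
\]
The $r_{ab}$ are bounded, and $\sum_a\pi_ar_{ab}=0$ by (a). Hence $\sum_a\pi_ae^{-dr_{ab}}\ge1+c\max_ar_{ab}^2$. Also $\rho_a=\sum_bB_{ab}r_{ab}$. So there is $\gamma=\gamma(\delta)>0$ such that, whenever $\rho_*>\delta$, the displayed mean exceeds $(1-p)^{|V_b|}+2\gamma$ for some $b$.

Let $\mathcal E$ be the event that $J_b>(1-p)^{|V_b|}+\gamma$ for some $b$. It is determined by $(G,\tau)$. Hoeffding's inequality gives $\Pr^0_{n'}(\mathcal E)\le e^{-2\kappa n}$ for some $\kappa=\kappa(\delta)>0$, and also $\Pr_{n'}(\mathcal E)\ge\frac12\Pr_{n'}(\rho_*>\delta)$. Finally,
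\[
\Pr_{n'}(\mathcal E)\le e^{\kappa n}\,\Pr^0_{n'}(\mathcal E)+\Pr_{n'}(\LL>\kappa n).
\]
The last term is exponentially small by Lemma~\ref{lem:conc}. None of these estimates depends on $m$.

(c) It suffices to prove $d\lambda^2\le1$ for every $d<d_*$. Let $\omega$ be a unit eigenvector of $\Lambda$ with eigenvalue $\pm\lambda$, and put $g_u=\omega\cdot\psi_u$, so that $\Ex g_u^2=\|\Lambda\omega\|^2=\lambda^2$. Define
\[
c_{uj}=\av{g_ug_j},\qquad S=\sum_{u,j\le m}c_{uj}^2,\qquad s_m=\frac{\Ex_mS}{m}.
\]
Then $\lambda^4\le s_m\le Cn$, where the lower bound comes from the diagonal terms.

Attach a vertex $i=m+1\le n$, and let $F_j=\sum_u\xi_uc_{uj}$. Given $H$ and all the labels, the $\xi_u$ are independent with means $\pb B_{\sigma_i\sigma_u}$. Averaging over $\sigma_i$ and using regularity and Eq.~\ref{eq:psi},
\[
\sum_{j\le m}\Ex[g_ig_jF_j]=\pm\lambda\pb\,\Ex S,\qquad
\sum_{j\le m}\Ex F_j^2=\pb\,\Ex S+\pb^2\,\Ex\sum_j\sum_{u\ne v}c_{uj}c_{vj}\tr\Gamma_{uv}.
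\]
The matrix $(\tr\Gamma_{uv})_{u\ne v}$ has Frobenius norm at most $n\sqrt{k\Phi}$, so the last term is at most $C\pb\,\Ex[S\sqrt\Phi]$. By (b),
\[
\Ex[S\sqrt\Phi]\le\delta\,\Ex S+Cn^2e^{-c_\delta n/2}\le2\delta\,\Ex S .
\]
Each $F_j$ is a function of the enlarged graph $G$. Exchangeability and the Cauchy--Schwarz inequality therefore give
\[
s_{m+1}\ge\sum_{j\le m}\Ex\big[\Ex[g_ig_j\mid G]^2\big]\ge\frac{(\lambda\pb\,\Ex S)^2}{(1+C\delta)\pb\,\Ex S}=\frac{\lambda^2\pb\,m}{1+C\delta}\,s_m .
\]
If $d\lambda^2>1$ and $\delta$ is small, the factor on the right exceeds a constant greater than $1$ for all $m\ge n-\sqrt n$. This contradicts $\lambda^4\le s_m\le Cn$.
\end{proof}

\subsection{Attaching Vertices to an Arbitrary Graph}

We use two inequalities. First, write a function of at most $2n$ edge indicators, with values in a Euclidean space, as $F=\sum_S\hat F(S)\prod_{u\in S}\xi_u$. For $K\ge1$,
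\begin{equation}
\label{eq:bessel}
\Ex^0\big[K^{|x|}\|F\|^2\big]\le e^{4d(K-1)}\sum_S\big((2K-1)\pb\big)^{|S|}\|\hat F(S)\|^2 .
\end{equation}
To see this, note that for one indicator,
\[
\Ex^0[K^x(s+t\xi)^2]=s^2+\pb t^2+p(K-1)(s+t)^2\le e^{2p(K-1)}\big(s^2+(2K-1)\pb t^2\big).
\]
Applying this to one indicator at a time gives Eq.~\ref{eq:bessel}.

Second, for any real function $g$ of the labels, any $a\in[k]$, and any $r\ge0$,
\begin{equation}
\label{eq:replica}
\sum_{|S|=r}\Big\langle g\prod_{u\in S}B_{a\sigma_u}\Big\rangle^2
\le\frac1{r!}\sum_{u_1,\dots,u_r}\Big\langle g\prod_{l=1}^rB_{a\sigma_{u_l}}\Big\rangle^2
=\frac{n^r}{r!}\av{g(\sigma)g(\tau)\rho_a^r}.
\end{equation}

If the new vertex has label $a$, then given $\sigma$, the density of its edge vector $x$ with respect to $\Pr^0$ is
\[
\ell_a(x)=\prod_{u\le m}(1+\xi_uB_{a\sigma_u}).
\]

\begin{lemma}
\label{lem:cavity}
Suppose the model is regular. Let $H$ be any graph on $m<n$ vertices, and draw $G$ from $\Pr_{m+1}$ conditioned to equal $H$ on $[m]$. With $i=m+1$, put $\Phi_i(G)=\frac1n\sum_{j\ne i}\|\Ex[\psi_i\psi_j^\top\mid G]\|^2$. For all $\eps\in[0,1]$ and $\eta\in(0,1)$,
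\[
\Ex\big[e^{\eps|x|}\Phi_i(G)\mid H\big]\le(1+\eta)(1+C\eps+C/n)\,d\lambda^2\,\Phi(H)+\frac C\eta\av{\rho_*^3}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sum_a\pi_a\av{\ell_a}$ and $U_j=\sum_a\pi_a\psi(a)\av{\ell_a\psi_j^\top}$. Then $Z$ is the density of $x$ given $H$, and $\Ex[\psi_i\psi_j^\top\mid G]=U_j/Z$. So the left side of the lemma equals
\[
\frac1n\sum_j\Ex^0\big[e^{\eps|x|}\|U_j\|^2/Z\big].
\]
Expand $U_j$ in the $\xi_u$. By Eq.~\ref{eq:psi}, the constant term vanishes and the linear part is $U_j'=\sum_u\xi_u\Lambda\Gamma_{uj}$. Put $U_j''=U_j-U_j'$. Since $|1-\sqrt Z|\le|1-Z|$,
\[
\frac{\|U_j\|}{\sqrt Z}\le\|U_j'\|+\frac{\|U_j''\|+|Z-1|\,\|U_j'\|}{\sqrt Z}.
\]
Also $Z\ge cw_-^{|x|}$. With $K=e/w_-$, it follows that
\begin{equation}
\label{eq:three}
e^{\eps|x|}\frac{\|U_j\|^2}{Z}\le(1+\eta)e^{\eps|x|}\|U_j'\|^2+\frac C\eta K^{|x|}\|U_j''\|^2+\frac C\eta K^{|x|}(Z-1)^2\|U_j'\|^2 .
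\end{equation}

For the first term, Eq.~\ref{eq:bessel} with $e^\eps$ in place of $K$ gives
\[
\frac1n\sum_j\Ex^0\big[e^{\eps|x|}\|U_j'\|^2\big]\le e^{4d(e^\eps-1)}(2e^\eps-1)\,n\pb\,\lambda^2\Phi\le(1+C\eps+C/n)\,d\lambda^2\Phi .
\]

For the second term, the coefficients of $U_j''$ are $\sum_a\pi_a\psi(a)\av{\psi_j^\top\prod_{u\in S}B_{a\sigma_u}}$ for $|S|\ge2$. Apply Eq.~\ref{eq:bessel}, then apply Eq.~\ref{eq:replica} with $g$ equal to each coordinate of $\psi_j$. Summing over the coordinates and over $j$ produces a factor $n\rho$, so
\[
\frac1n\sum_j\Ex^0\big[K^{|x|}\|U_j''\|^2\big]\le C\sum_a\sum_{r\ge2}\frac{C^r}{r!}\av{\rho\,\rho_a^r}\le C\av{\rho_*^3}.
\]

For the third term, $\sum_u|\xi_u|\le|x|+2d\le C2^{|x|}$, so the Cauchy--Schwarz inequality gives
\[
\|U_j'\|^2\le C2^{|x|}\sum_u|\xi_u|\,\|\Gamma_{uj}\|^2 .
\]
Fix $u$ and the value of $x_u$, and expand $Z-1$ in the other variables. Its constant term is $\xi_u\sum_a\pi_a\av{B_{a\sigma_u}}=0$. Its coefficient at $S\ne\emptyset$ is $\sum_a\pi_a\av{(1+\xi_uB_{a\sigma_u})\prod_{v\in S}B_{a\sigma_v}}$. Eqs.~\ref{eq:bessel} and~\ref{eq:replica}, with the bounded function $g=1+\xi_uB_{a\sigma_u}$, give
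\[
\Ex^0\big[(2K)^{|x|}(Z-1)^2\mid x_u\big]\le C\sum_{r\ge1}\frac{C^r}{r!}\av{\rho_*^r}\le C\av{\rho_*}.
\]
Since $\Ex^0|\xi_u|=2p$, we obtain
\[
\frac1n\sum_j\Ex^0\big[K^{|x|}(Z-1)^2\|U_j'\|^2\big]\le C\av{\rho_*}\Phi\le C\av{\rho_*}\av{\rho_*^2}\le C\av{\rho_*^3}.
\]
Substituting the three estimates into Eq.~\ref{eq:three} proves the lemma.
\end{proof}

Define $\phi_m(\eps)=\sup_{f\in\Lip(\eps)}\Ex_m^f[\Phi]$. This quantity controls the excess loss.

\begin{lemma}
\label{lem:endpoints}
Suppose the model is regular, and fix $\eps_1>0$. Then $A_n(\eps)\le C\eps\sqrt{\phi_{n-2}(\eps)}$ for all $\eps\le\eps_1$, where $C$ may also depend on $\eps_1$.
\end{lemma}

\begin{proof}
Write $Y_{12}=(H,x,x')$, where $H$ is the graph on $\{3,\dots,n\}$, and $x,x'$ list the edges from vertices $1$ and $2$ into $H$. For $h\in\Lip(\eps)$, put $h_0(H)=h(H,0,0)$. Then $h_0\in\Lip(\eps)$ and $|h-h_0|\le\eps(|x|+|x'|)$. We have
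\[
\Ex[e^hB_{\sigma_1\sigma_2}]=\Ex\big[e^{h_0}\,\Ex^0[e^{h-h_0}F]\big],\qquad F=\sum_{a,b}\pi_a\pi_bB_{ab}\av{\ell_a(x)\ell_b(x')},
\]
where $\Ex^0$ averages over $(x,x')$. The coefficient of $F$ at a pair of sets $(S,S')$ is
\[
\sum_{a,b}\pi_a\pi_bB_{ab}\Big\langle\prod_{u\in S}B_{a\sigma_u}\prod_{v\in S'}B_{b\sigma_v}\Big\rangle .
\]
By regularity, it vanishes if either set is empty. Hence $\Ex^0F=0$, and the computation in Eq.~\ref{eq:replica} gives
\[
\Ex^0F^2\le C\sum_{a,b}\sum_{r,s\ge1}\frac{(n\pb)^{r+s}}{r!\,s!}\av{\rho_a^r\rho_b^s}\le C\av{\rho_*^2}\le C\Phi(H).
\]
The variable $|x|+|x'|$ has bounded exponential moments, so $\Ex^0(e^{h-h_0}-1)^2\le C\eps^2$. By the Cauchy--Schwarz inequality, $|\Ex[e^hB_{\sigma_1\sigma_2}]|\le C\eps\,\Ex[e^{h_0}\sqrt\Phi]$. By Jensen's inequality given $H$, $\Ex e^h\ge e^{-2\eps d}\,\Ex e^{h_0}$. Thus $|t(h)|\le C\eps\sqrt{\phi_{n-2}(\eps)}$, and Eq.~\ref{eq:AT} completes the proof.
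\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
By Lemma~\ref{lem:below}, the model is regular and $d\lambda^2<1$. Let $\eps\le1$ and $1\le m<n$, and let $f\in\Lip(\eps)$ be a function of graphs on $m+1$ vertices. Fix a vertex $i$, let $H=G-i$, and let $f_0(H)$ be the value of $f$ after deleting all edges at $i$. Then $f_0\in\Lip(\eps)$ and $|f-f_0|\le\eps|x|$. Jensen's inequality given $H$ yields $\Ex e^f\ge e^{-\eps d}\,\Ex e^{f_0}$. So Lemma~\ref{lem:cavity}, after relabeling the vertices, gives
\begin{equation}
\label{eq:step}
\Ex^f_{m+1}[\Phi_i]\le e^{\eps d}\Big\{(1+\eta)(1+C\eps+C/n)\,d\lambda^2\phi_m(\eps)+\frac C\eta\,\Ex_m^{f_0}\av{\rho_*^3}\Big\}.
\end{equation}

By Eq.~\ref{eq:rho}, $\av{\rho_*^3}\le C\delta\Phi+C\chi$, where $\chi=\av{1\{\rho_*>\delta\}}\in[0,1]$. Shift $f_0$ so that it vanishes on the empty graph. Then $|f_0|\le\eps|E|$, which gives $\Ex e^{2f_0}\le e^{C\eps n}$ and $\Ex e^{f_0}\ge e^{-C\eps n}$. By Lemma~\ref{lem:below}(b),
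\[
\Ex_m^{f_0}[\chi]\le\frac{(\Ex e^{2f_0})^{1/2}(\Ex\chi)^{1/2}}{\Ex e^{f_0}}\le e^{C\eps n-c_\delta n/2}.
\]

Fix $\theta\in(d\lambda^2,1)$. Choose $\eta$, then $\delta$, then $\eps_0$ small enough that, for all $\eps\le\eps_0$ and large $n$,
\[
e^{\eps d}\big\{(1+\eta)(1+C\eps+C/n)\,d\lambda^2+C\delta/\eta\big\}\le\theta\qquad\text{and}\qquad C\eps\le c_\delta/4 .
\]
Eq.~\ref{eq:step} then reads $\Ex^f_{m+1}[\Phi_i]\le\theta\phi_m(\eps)+Ce^{-c_\delta n/4}$. Separating the diagonal terms gives $\Phi(G)\le\frac1n\sum_{i\le m+1}\Phi_i(G)+C/n$. Hence
\[
\phi_{m+1}(\eps)\le\theta\phi_m(\eps)+C/n\qquad(1\le m<n).
\]
Since $\phi_1(\eps)\le C/n^2$, induction gives $\phi_m(\eps)\le C/((1-\theta)n)$ for all $m\le n$. Now apply Lemma~\ref{lem:endpoints}.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lossy}]
We begin with two observations. Let $0<\gamma\le\eps$, let $h\in\Lip(\eps-\gamma)$ be a function of $Y_{uv}$, and put $h_\pm=h+\gamma1\{\pm\zeta_{uv}>0\}\in\Lip(\eps)$. Then
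\[
(e^\gamma-1)\,\Ex[e^h|\zeta_{uv}|]=\Ex[e^{h_+}\zeta_{uv}]-\Ex[e^{h_-}\zeta_{uv}]\le2e^\gamma\,T_n(\eps)\,\Ex e^h ,
\]
and therefore
\begin{equation}
\label{eq:abs}
\Ex^h|\zeta_{uv}|\le\frac{2T_n(\eps)}{1-e^{-\gamma}} .
\end{equation}
Next, let $\Q$ be any law on graphs, let $q_{uv}=\Q(x_{uv}=1\mid Y_{uv})$, and let $\mathrm{ER}(p')$ be the Erd\H os--R\'enyi law with edge probability $p'$. Expand the relative entropy by the chain rule. By convexity, each term can only increase if we condition on all other dyads rather than on the earlier ones. Bounding each term by the corresponding $\chi^2$ divergence gives
\begin{equation}
\label{eq:chain}
\KL(\Q\,\|\,\mathrm{ER}(p'))\le\sum_{u<v}\frac{\Ex_\Q(q_{uv}-p')^2}{p'(1-p')} .
\end{equation}

(a) Taking $\Q=\Pr$ and $p'=p$ gives $D_n(d)\le\binom n2\pb\,\Ex\zeta_{12}^2\le Cn\,\Ex|\zeta_{12}|$. Combine this with Eq.~\ref{eq:abs} for $h=0$ and $\gamma=\eps$, and with Eq.~\ref{eq:AT}.

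(b) Constants may now depend on $\eps$. Suppose for contradiction that $A_n(\eps)\to0$, so that $T_n(\eps)\to0$. Choose $s\in[0,\eps)$ with $d'=de^s>d_*$. Let $\Pr'$ be the block model with average degree $d'$, and put $p'=pe^s$. Pass to a subsequence on which $D_n(d')\ge3\kappa n$, for some $\kappa>0$. Fix $\gamma>0$ with $s+2\gamma\le\eps$, to be taken small at the end.

For $f\in\Lip(\eps-\gamma)$, let $h$ be $f$ evaluated with $x_{uv}=0$. Then $|f-h|\le\eps$, so Eq.~\ref{eq:abs} gives
\begin{equation}
\label{eq:small}
\Ex^f|\zeta_{uv}|\le e^{2\eps}\,\Ex^h|\zeta_{uv}|=o(1),
\end{equation}
uniformly in $f$ and in the dyad. If $\Delta_{uv}f$ is the change in $f$ on adding the edge $\{u,v\}$, then under $\Pr^f$,
\begin{equation}
\label{eq:cond}
q_{uv}=p\,(1+\zeta_{uv})\,e^{\Delta_{uv}f}\,(1+O(1/n)).
\end{equation}

We first compare $\Pr^{s|E|}$ with $\Pr'$. Applying Eqs.~\ref{eq:small} and~\ref{eq:cond} to $f=t|E|$ for $t\in[0,s]$,
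\[
\log\Ex e^{s|E|}=\int_0^s\Ex^{t|E|}\big[|E|\big]\,dt=(p'-p)\binom n2+o(n).
\]
On the other hand,
\[
\log\frac{\Pr(\sigma,G)\,e^{s|E|}}{\Pr'(\sigma,G)}=\sum_{\{u,v\}\notin E}\log\frac{1-pW_{\sigma_u\sigma_v}}{1-p'W_{\sigma_u\sigma_v}}=(p'-p)\sum_{u<v}W_{\sigma_u\sigma_v}+O(1+|E|/n).
\]
By the law of large numbers, this is also $(p'-p)\binom n2+o(n)$ on a set of $\Pr'$-probability $1-o(1)$. So any event of $\Pr'$-probability $1-o(1)$ has $\Pr^{s|E|}$-probability at least $e^{-o(n)}$.

Let $\LL(G)$ be the log-likelihood ratio of $\Pr'$ to $\mathrm{ER}(p')$. It lies in $\Lip(K)$ for some constant $K$, and its mean under $\Pr'$ is at least $3\kappa n$. By Lemma~\ref{lem:conc} and the previous paragraph, $\Pr^{s|E|}(\LL\ge2\kappa n)\ge e^{-o(n)}$. Now set
\[
f=s|E|-\frac\gamma K\max\{2\kappa n-\LL,\,0\}\in\Lip(\eps-\gamma),\qquad\Q=\Pr^f .
\]
Then
\[
\Q(\LL\le\kappa n)\le\frac{e^{-\gamma\kappa n/K}}{\Pr^{s|E|}(\LL\ge2\kappa n)}\to0 .
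\]
Under $\mathrm{ER}(p')$, the event $\LL>\kappa n$ has probability at most $e^{-\kappa n}$ by Markov's inequality. Eq.~\ref{eq:event} therefore gives $\KL(\Q\,\|\,\mathrm{ER}(p'))\ge(\kappa-o(1))n$.

However, $|\Delta_{uv}f-s|\le\gamma$, so Eq.~\ref{eq:cond} gives $|q_{uv}/p'-1|\le C(|\zeta_{uv}|+\gamma+1/n)$, with $C$ independent of $\gamma$. Eqs.~\ref{eq:chain} and~\ref{eq:small} then give $\KL(\Q\,\|\,\mathrm{ER}(p'))\le(C\gamma^2+o(1))n$. For small $\gamma$, the two bounds contradict each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Constants may depend on $\eps$. Fix a bisection of $[n]$ that separates $1$ from $2$. Let $N=\lfloor n^2/4\rfloor$ be the number of dyads across it, $X$ the number of edges across it, and $\overline W(\sigma)$ the average of $W_{\sigma_u\sigma_v}$ over those dyads. For the mechanism $X+\mathrm{Laplace}(1/\eps)$, the probabilities of an output at least $N$ and of an output at most $0$ are proportional to $e^{\eps X}$ and $e^{-\eps X}$, respectively.

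For $s=\pm\eps$, the law $\nu$ of the labels under $\Pr^{sX}$ is proportional to $\pi^{\otimes n}(\sigma)e^{F(\sigma)}$, where
\[
F(\sigma)=\sum_{\{u,v\}\text{ across}}\log\big(1+p(e^s-1)W_{\sigma_u\sigma_v}\big)=\frac{dn}4(e^s-1)\overline W(\sigma)+O(1).
\]
Since the relative entropy of $\nu$ with respect to $\pi^{\otimes n}$ is nonnegative,
\[
\nu(F)\ge\log\pi^{\otimes n}(e^F)\ge\max_\sigma F(\sigma)-c_\pi n/4 .
\]
Labelings that are constant on each side attain $\overline W=w_+$ and $\overline W=w_-$. Hence, up to $O(1/n)$,
\[
\nu(\overline W)\ge w_+-\frac{c_\pi}{d(e^\eps-1)}\quad\text{if } s=\eps,\qquad
\nu(\overline W)\le w_-+\frac{c_\pi}{d(1-e^{-\eps})}\quad\text{if } s=-\eps .
\]
By symmetry, $\nu(\overline W)=\nu(W_{\sigma_1\sigma_2})$. Replacing $sX$ by $h=s(X-x_{12})$ changes the law of the labels by a factor $1+O(1/n)$, so $1+t(h)=\nu(\overline W)+O(1/n)$. The log-likelihood ratio of the corresponding tail event is $s+\log(1+t(h))+O(1/n)$. This proves the first claim.

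The upper bound on $\alpha_n$ follows from Eq.~\ref{eq:exact}, because $1+\zeta_{12}\in[w_-,w_+]$. The lower bound follows from $\alpha_n\ge A_n(\eps)$ on letting $\eps\to\infty$ in the first claim. Finally, as $d\to\infty$, the right side of the first claim tends to $\max\{w_+,1/w_-\}$, whose logarithm is $\max_{a,b}|\log W_{ab}|$.
\end{proof}

\subsection{Two Communities}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Constants may depend on $\eps$.

(b) An output of at least $\binom n2$ has probability proportional to $e^{\eps|E|}$. Under $\Pr^{\eps|E|}$, the labels are exchangeable, with law proportional to
\[
\prod_{u<v}\big(1+p(e^\eps-1)(1+\lambda\sigma_u\sigma_v)\big)\ \propto\ \exp\big(Jn\bar\sigma^2/2+O(1)\big),
\]
where $\bar\sigma=\frac1n\sum_u\sigma_u$ and $J=\lambda d(e^\eps-1)>1$. Up to bounded factors, this is the Curie--Weiss model. By Stirling's formula, $\bar\sigma$ concentrates on the maximizers of
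\[
Jz^2/2-\tfrac{1+z}2\log(1+z)-\tfrac{1-z}2\log(1-z),
\]
which are $\pm z_\star$. So the mean of $\sigma_1\sigma_2$ tends to $z_\star^2$. As in the previous proof, $h=\eps(|E|-x_{12})$ then satisfies $t(h)\to\lambda z_\star^2$, and the log-likelihood ratio of the event tends to $\eps+\log(1+\lambda z_\star^2)$.

(a) Put $\beta=\atanh\lambda$. The hypothesis $\eps<\eps_-$ is equivalent to
\begin{equation}
\label{eq:contract}
d(e^\eps\beta-\lambda)+de^\eps\lambda\beta<1 .
\end{equation}
Let $m=n-2$, $f\in\Lip(\eps)$, and $\Q=\Pr_m^f$. By Lemma~\ref{lem:endpoints}, it suffices to show $\Ex_\Q\Phi=o(1)$. All error terms below are uniform in $f$ and in the vertex $i$. Conditional laws given $G$ are the same under $\Q$ and $\Pr_m$. Each edge has $\Q$-probability at most $C/n$, so each degree has bounded mean.

\emph{Step 1: Revealing a few labels.} For $I\subseteq[m]$, let $z$ and $\Sigma$ be the mean vector and covariance matrix of $\sigma$ given $(G,\sigma_I)$. By the law of total variance, adding $v$ to $I$ lowers $\Ex_\Q\tr\Sigma$ by at least $\sum_u\Ex_\Q\Sigma_{uv}^2$. For the best choice of $v$, this is at least $\Ex_\Q\|\Sigma\|^2/n$. Since $0\le\tr\Sigma\le n$, adding vertices greedily yields a deterministic set $I$ with
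\[
|I|\le\sqrt n,\qquad\Ex_\Q\|\Sigma\|^2\le n^{3/2}.
\]
Put $q=\Ex_\Q\|z\|^2/n$. In this model $\|\Gamma_{uv}\|^2=\lambda^4\av{\sigma_u\sigma_v}^2$, so Jensen's inequality gives
\[
\Ex_\Q\Phi\le n^{-2}\,\Ex_\Q\|\Sigma+zz^\top\|^2\le2q+o(1).
\]
It remains to show that $q=o(1)$.

\emph{Step 2: Removing a vertex.} Fix $i\notin I$, with edge vector $x$, and let $\mathcal F=(G-i,\sigma_I)$. Let $\nu$ be the law of $(\sigma_u)_{u\ne i}$ given $\mathcal F$ under $\Pr_m$, with mean $y$ and covariance $\Sigma'$. The law of these labels given $(G,\sigma_I)$ is $\nu$ reweighted by $\ell_++\ell_-$, where $\ell_\pm=\prod_u(1\pm\lambda\xi_u\sigma_u)$. Hence $\nu$ is at most $C^{1+|x|}$ times that law. For every unit vector $\omega$ on the coordinates $u\ne i$,
\[
\omega^\top\Sigma'\omega+(\omega\cdot(y-z))^2=\nu\big((\omega\cdot(\sigma-z))^2\big)\le C^{1+|x|}\|\Sigma\| .
\]
So the bounded variables $\|\Sigma'\|_{\mathrm{op}}/n$ and $\sum_{u\ne i}(y_u-z_u)^2/n$ tend to zero in $\Q$-probability, and hence in mean. In particular, $\Ex_\Q\|y\|^2/n=q+o(1)$.

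Put $\theta_u=\lambda y_u$ and $\tilde\ell_\pm=\prod_u(1\pm\xi_u\theta_u)$. For vectors $s,t$ with entries in $[-1,1]$,
\[
\Ex^0\prod_u(1\pm\lambda\xi_us_u)(1\pm\lambda\xi_ut_u)=\prod_u(1+\pb\lambda^2s_ut_u)=e^{d\lambda^2s\cdot t/n}+O(1/n).
\]
For independent $\sigma,\tau\sim\nu$, both $\sigma\cdot\tau/n$ and $\sigma\cdot y/n$ have mean $\|y\|^2/n$ and variance at most $2\|\Sigma'\|_{\mathrm{op}}/n$. Expanding the square therefore gives
\begin{equation}
\label{eq:factor}
\Ex^0\big(\nu(\ell_\pm)-\tilde\ell_\pm\big)^2\le C\sqrt{\|\Sigma'\|_{\mathrm{op}}/n}+C/n .
\end{equation}

Given $\mathcal F$, let $h(x)$ be $f$ as a function of $x$, shifted so that $h(0)=0$. With $l_\pm=\nu(\ell_\pm)$, we have $z_i=(l_+-l_-)/(l_++l_-)$ and
\[
\Ex_\Q[z_i^2\mid\mathcal F]=\frac{\Ex^0\big[e^h(l_+-l_-)^2/(l_++l_-)\big]}{\Ex^0\big[e^h(l_++l_-)\big]} .
\]
We replace $l_\pm$ by $\tilde\ell_\pm$ in this ratio. The map $(s,t)\mapsto(s-t)^2/(s+t)$ is Lipschitz on the positive quadrant, $\Ex^0e^{2h}\le C$, and by Jensen's inequality the denominator is at least $2e^{-\eps d}$ before and after the replacement. By Eq.~\ref{eq:factor}, the replacement therefore costs $o(1)$ in $\Q$-mean. That is,
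\begin{equation}
\label{eq:zi}
\Ex_\Q z_i^2=\Ex_\Q\big[\tilde\Ex M^2\big]+o(1),\qquad M=\frac{\tilde\ell_+-\tilde\ell_-}{\tilde\ell_++\tilde\ell_-},
\end{equation}
where $\tilde\Ex$ is expectation under the law $\tilde\Q(x)\propto\Pr^0(x)\,e^{h(x)}(\tilde\ell_++\tilde\ell_-)$.

\emph{Step 3: Contraction.} We have $M=\tanh F$, where
\[
F=\sum_u\atanh(\xi_u\theta_u)=\sum_ux_u\atanh\theta_u-p\sum_u\theta_u+O\big((1+|x|)/n\big).
\]
If $x_u=0$, let $x^u$ be $x$ with that coordinate changed to $1$, and put $\kappa_u(x)=e^{h(x^u)-h(x)}\in[e^{-\eps},e^\eps]$. If $x_u=1$, put $\kappa_u(x)=1$. Passing from $x$ to $x^u$ multiplies $\Pr^0$ by $\pb$ and $\tilde\ell_\pm$ by $1\pm\theta_u+O(1/n)$. Hence, for $x_u=0$,
\[
\tilde\Q(x^u)M(x^u)=\tilde\Q(x)\,p\,\kappa_u(x)\big(M(x)+\theta_u+O(1/n)\big).
\]
Summing over such $x$ evaluates $\tilde\Ex[x_uM]$. Using $M^2\le MF$ and $\tilde\Ex|x|\le C$, we get
\[
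\tilde\Ex M^2\le p\sum_u\tilde\Ex\big[(\kappa_u\atanh\theta_u-\theta_u)M+\kappa_u\theta_u\atanh\theta_u\big]+O(1/n).
\]
For $0<|\theta|\le\lambda$, the ratio $\atanh(\theta)/\theta$ lies in $[1,\beta/\lambda]$. Therefore
\[
|\kappa_u\atanh\theta_u-\theta_u|\le(e^\eps\beta-\lambda)|y_u|,\qquad\kappa_u\theta_u\atanh\theta_u\le e^\eps\lambda\beta\,y_u^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\tilde\Ex M^2\le d(e^\eps\beta-\lambda)\sqrt{\frac{\|y\|^2}n\,\tilde\Ex M^2}+de^\eps\lambda\beta\,\frac{\|y\|^2}n+O(1/n).
\]
Take expectations under $\Q$, and use the Cauchy--Schwarz inequality again together with Eq.~\ref{eq:zi}:
\[
\Ex_\Q z_i^2\le d(e^\eps\beta-\lambda)\sqrt{q\,\Ex_\Q z_i^2}+de^\eps\lambda\beta\,q+o(1).
\]
Sum over $i\notin I$ and divide by $n$. Since $|I|=o(n)$ and the square root is concave,
\[
q\le\big(d(e^\eps\beta-\lambda)+de^\eps\lambda\beta\big)\,q+o(1).
\]
By Eq.~\ref{eq:contract}, $q=o(1)$.
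\end{proof}

\end{document}
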